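# A SHORT PROOF OF WELL-POSEDNESS AND OPTIMALITY CONDITIONS FOR SPARSE CONTROL OF THE KORTEWEG-DE VRIES-BURGERS EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boulanger and Trautmann proved well-posedness and first order optimality conditions for a measure-valued control problem governed by the KdV-Burgers equation on a bounded interval, with homogeneous Dirichlet-Neumann boundary conditions. We give a short proof of these results. It works on the whole time interval at once, with no local existence theory and no energy estimates for the tangent or adjoint equation. The data for which the state equation is solvable form an open and closed set, for the same two reasons that give optimality conditions and optimal controls. The proof covers every viscosity $\gamma\ge0$, every finite horizon, and all initial values in $L^2$ and sources in $L^2(0,T;H^{-1})$. In particular, the case $\gamma=0$ needs neither small data nor a state penalty.

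**Key words.** Korteweg-de Vries-Burgers equation, sparse optimal control, vector measures, continuity method

**AMS subject classifications.** 35Q53, 35Q93, 49J20, 49K20

## 1. Introduction

The forced Korteweg-de Vries equation describes long waves in a channel with an uneven bottom. Steps in the bottom produce Dirac masses in the forcing, so it is natural to take measures as controls. Let $\Omega=(0,L)$, $I=(0,T)$ and $Q=I\times\Omega$. Boulanger and Trautmann [3] studied the problem

$$\min_{u\in U_{ad}}\ \frac12\|y-z_1\|^2_{L^2(I\times\Omega_o)}+\frac12\|y(T)-z_2\|^2_{L^2(\Omega_o)}+\alpha\|u\|_{\mathcal M},\tag{1.1}$$

where $y$ solves, with $f=u$, the KdV-Burgers (KdVB) equation

$$\begin{cases}\partial_ty+\partial_xy+\partial_{xxx}y-\gamma\partial_{xx}y+y\partial_xy=f&\text{in }Q,\\ y(\cdot,0)=y(\cdot,L)=\partial_xy(\cdot,L)=0&\text{in }I,\\ y(0,\cdot)=y_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

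Throughout, $\gamma\ge0$, $\alpha>0$, $y_0\in L^2(\Omega)$, the set $\Omega_o\subseteq\Omega$ is measurable, and $(z_1,z_2)\in L^2(I\times\Omega_o)\times L^2(\Omega_o)$. The space $\mathcal M$ consists of $L^2(I)$-valued measures, and
$$U_{ad}=\{u\in\mathcal M:\|u\|_{\mathcal M}\le\hat c\},\qquad 0<\hat c\le\infty .$$

The main result of [3] is the global well-posedness of (1.2) for $\gamma>0$ and $f\in L^2(I,H^{-1}(\Omega))$ (Proposition 3.7 and Theorem 3.9), together with the existence and structure of optimal controls (Propositions 4.1, 6.4 and 6.7). For $\gamma=0$ the authors take $y_0$ and $\hat c$ small, or else add an $L^4$ penalty on the state to obtain a minimizer. All statement numbers and comparisons refer to the preprint version of [3]. We prove these results for every $\gamma\ge0$, without smallness or penalty, in Theorems 3.3, 4.1 and 5.2. We do not discuss the numerical part of [3].

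The proof in [3] follows the usual scheme for KdV on an interval [2, 5]: contraction on a short time interval, an energy estimate, and continuation. This is carried out three times, for the state, tangent and adjoint equations. Differentiability and weak continuity of the solution map are then proved separately, the latter by the Aubin-Lions lemma. For the Burgers equation, existence can also be obtained from Schaefer's fixed point theorem [13, Appendix B.2], but that theorem gives neither uniqueness nor differentiability.

Here the nonlinear theory consists of three short lemmas: an a priori bound, a Neumann series for the linearized equation, and a passage to weak limits. The second gives uniqueness, differentiability and the adjoint state. The third gives optimal controls. Together they show that the set of solvable data is open and closed, so existence needs no construction of its own. Approximation by classical solutions is used once, for the linear equation with constant coefficients.

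Most ingredients are classical.

- The multiplier $xy$ goes back to Kato [9] and, on an interval, to Rosier [14]. It is applied to $H^{-1}$ sources in [3, Appendix A.1], following [6, 14].
- Treating an evolution equation as a diffeomorphism onto an open set of data appears in Kuksin [10] for parabolic equations, and in Shlapunov and Tarkhanov [15] for the Navier-Stokes equations.
- The midpoint identity (3.12) is familiar from the quadratic case of the Jacobian conjecture [1].
- The compactness step is Friedrichs' inequality, used as in Hopf [8].
- The structure of optimal controls comes from an equality case, as in [3, 11].

What we add is this arrangement of the proof and the bound (3.8), which is uniform in $\gamma$ and settles the inviscid case. We are not aware of an earlier statement of that bound.

Section 2 recalls the control space. Section 3 treats the state equation, Section 4 the existence of an optimum and Section 5 the optimality conditions. Appendix A contains the computations for the linear operator.

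## 2. Control space

All functions are real-valued. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The space $H^1_0=H_0^1(\Omega)$ is normed by $\|\partial_x\cdot\|$, and $\langle\cdot,\cdot\rangle$ is its pairing with $H^{-1}$.

Let $\Omega_c\ne\emptyset$ be relatively closed in $\Omega$. Let $\mathcal C$ be the separable Banach space of continuous maps $\bar\Omega_c\to L^2(I)$ that vanish on $\bar\Omega_c\cap\partial\Omega$, with the maximum norm. By Singer's theorem [7], its dual is the space $\mathcal M=\mathcal M(\Omega_c,L^2(I))$ of $L^2(I)$-valued Borel measures of finite variation, normed by $\|u\|_{\mathcal M}=|u|(\Omega_c)$. Each $u\in\mathcal M$ has a polar decomposition $\mathrm du=u'\,\mathrm d|u|$ with $\|u'(x)\|_{L^2(I)}=1$ for $|u|$-a.e. $x$ [12], and
$$\langle u,p\rangle_{\mathcal M,\mathcal C}=\int_{\Omega_c}(u',p)_{L^2(I)}\,\mathrm d|u| .$$

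For $p\in L^2(I,H^1_0)$, the Cauchy-Schwarz inequality gives
$$\|p(\cdot,x)-p(\cdot,\tilde x)\|_{L^2(I)}\le|x-\tilde x|^{1/2}\|p\|_{L^2(I,H^1_0)} .$$
Hence restriction is a bounded map $L^2(I,H^1_0)\to\mathcal C$. Controls act as sources through its adjoint
$$\mathcal M\to L^2(I,H^{-1}),\tag{2.1}$$
which is bounded and takes weak-$*$ convergent sequences to weakly convergent ones.

## 3. Well-posedness of the state equation

We use the spaces
$$\mathcal B=C(\bar I,L^2)\cap L^2(I,H^1_0),\qquad \mathcal F=L^1(I,L^2)+L^2(I,H^{-1}),\qquad \mathcal X=L^2(I,H^{-1})\times L^2 .$$
The norm of $\mathcal B$ is the sum of the two norms, and $\|\cdot\|_{\mathcal B_t}$ is the same norm on $(0,t)$. The space $\mathcal F$ carries the usual infimum norm, so that $\int_0^T|\langle f,v\rangle|\,\mathrm dt\le\|f\|_{\mathcal F}\|v\|_{\mathcal B}$. We also set $\mathcal V=\{v\in H^2\cap H^1_0:\partial_xv(0)=0\}$, with norm $\|\partial_{xx}v\|$. Constants $c$ depend only on $L$ and an upper bound for $T$. They do not depend on $\gamma$.

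For $v\in H^1_0$ we have $v(x)^2=\int_0^xv\partial_xv-\int_x^Lv\partial_xv$. Therefore
$$\|v\|_\infty^2\le\|v\|\,\|\partial_xv\|,\qquad\text{and}\qquad\int_0^T\|a\|_\infty^2\,\mathrm dt\le T^{1/2}\|a\|_{\mathcal B}^2\quad\text{for }a\in\mathcal B.\tag{3.1}$$
For $a,w\in\mathcal B$ this gives the standard bilinear estimate
$$\|\partial_x(aw)\|^2_{L^2(I,H^{-1})}\le\|aw\|_{L^2(Q)}^2\le\int_0^T\|a\|_\infty^2\|w\|^2\,\mathrm dt\le T^{1/2}\|a\|_{\mathcal B}^2\|w\|_{\mathcal B}^2.\tag{3.2}$$

### 3.1. The linear equation

Let $A=-\partial_{xxx}-\partial_x+\gamma\partial_{xx}$, with domain
$$\mathcal D(A)=\{w\in H^3(\Omega):w(0)=w(L)=\partial_xw(L)=0\}.$$
By Appendix A, it generates a contraction semigroup $W$ on $L^2$, and $W^*(t)=PW(t)P$, where $Pw(x)=w(L-x)$.

**Proposition 3.1.** *The Duhamel map*
$$(f,y_0)\mapsto y,\qquad y(t)=W(t)y_0+\int_0^tW(t-s)f(s)\,\mathrm ds,$$
*extends uniquely from $L^1(I,L^2)\times L^2$ to a bounded linear operator $\mathcal L:\mathcal F\times L^2\to\mathcal B$, of norm at most $c$. The function $y=\mathcal L(f,y_0)$ satisfies $y(0)=y_0$ and*
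$$\|y(t)\|^2+2\gamma\int_0^t\|\partial_xy\|^2\,\mathrm ds\le\|y_0\|^2+2\int_0^t\langle f,y\rangle\,\mathrm ds\qquad(t\in\bar I),\tag{3.3}$$
$$3\int_0^T\|\partial_xy\|^2\,\mathrm dt\le L\|y_0\|^2+\int_0^T\|y\|^2\,\mathrm dt+2\int_0^T\langle f,xy\rangle\,\mathrm dt.\tag{3.4}$$
*If $(f,y_0)\in\mathcal X$, then also*
$$\|\partial_ty\|_{L^2(I,\mathcal V^*)}\le c(1+\gamma)\big(\|y_0\|+\|f\|_{L^2(I,H^{-1})}\big).\tag{3.5}$$

*Proof.* First let $f\in C^1(\bar I,L^2)$ and $y_0\in\mathcal D(A)$. Then $y\in C^1(\bar I,L^2)\cap C(\bar I,\mathcal D(A))$ and $\partial_ty=Ay+f$, by semigroup theory [4, Section 4.1]. Multiply by $2y$ and by $2xy$, use (A.1), and integrate in time. After dropping nonnegative terms on the left we obtain (3.3) and (3.4).

Put $N=\|y\|_{\mathcal B}$ and $R=\|y_0\|+\|f\|_{\mathcal F}$. Since $\|y_0\|\le N$, (3.3) gives
$$\max_{t\in\bar I}\|y(t)\|^2\le2RN.\tag{3.6}$$
As $\|xy\|_{\mathcal B}\le cN$, the right-hand side of (3.4) is then at most $cRN$. Thus $N^2\le cRN$, that is, $N\le cR$. By (A.2) we have $\|Aw\|_{\mathcal V^*}\le c(1+\gamma)\|\partial_xw\|$, which yields (3.5).

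Finally, $C^1(\bar I,L^2)$ is dense in both summands of $\mathcal F$, and $\mathcal D(A)$ is dense in $L^2$. All assertions follow by continuity. ∎

By (3.3) and linearity, the restriction of $\mathcal L(f,y_0)$ to $[0,t]$ does not depend on the values of $f$ after time $t$.

For $(\phi,p_T)\in L^1(I,L^2)\times L^2$, let $p=\mathcal L^\sharp(\phi,p_T)$ be the mild solution of the dual problem:
$$p(t)=W^*(T-t)p_T+\int_t^TW^*(s-t)\phi(s)\,\mathrm ds .$$
The reflection $(t,x)\mapsto(T-t,L-x)$ turns this into Duhamel's formula, so $\mathcal L^\sharp$ is bounded into $\mathcal B$. For $y=\mathcal L(f,y_0)$ we have
$$\int_0^T(y,\phi)\,\mathrm dt+(y(T),p_T)=\int_0^T\langle f,p\rangle\,\mathrm dt+(y_0,p(0)).\tag{3.7}$$
This is Fubini's theorem when $f\in L^1(I,L^2)$, and it extends to $f\in\mathcal F$ by density. Since $\phi$ is arbitrary, (3.7) determines $y$. Hence $\mathcal L(f,y_0)$ is the weak solution in the sense of [3, Definition 3.2].

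### 3.2. The nonlinear equation

We use the notion of solution of [3, Definition 3.5]. It is meaningful by (3.2).

**Definition 3.2.** *A weak solution of* (1.2) *with data $(f,y_0)\in\mathcal X$ is a function $y\in\mathcal B$ such that $y=\mathcal L(f-y\partial_xy,y_0)$.*

**Theorem 3.3.** *Let $\gamma\ge0$. For every $(f,y_0)\in\mathcal X$, problem* (1.2) *has exactly one weak solution $y=S(f,y_0)$. Moreover:*

(i) *With $R=\|y_0\|+\|f\|_{L^2(I,H^{-1})}$,*
$$\|y\|_{\mathcal B}\le c\,(R+T^3R^5),\tag{3.8}$$
$$\|\partial_ty\|_{L^2(I,\mathcal V^*)}\le c(1+\gamma)\big(R+T^{1/4}\|y\|^2_{\mathcal B}\big).\tag{3.9}$$
*If $\gamma>0$, then also*
$$\|y\|_{\mathcal B}\le\Big(1+\frac1{\sqrt\gamma}\Big)\Big(\|y_0\|+\frac1{\sqrt\gamma}\|f\|_{L^2(I,H^{-1})}\Big).\tag{3.10}$$

(ii) *The map $S:\mathcal X\to\mathcal B$ is $C^\infty$ and Lipschitz on bounded sets. Its derivative $w=S'(f,y_0)(h,w_0)$ is the unique solution in $\mathcal B$ of the tangent equation $w=\mathcal L(h-\partial_x(yw),w_0)$.*

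(iii) *The map $S$ takes weakly convergent sequences in $\mathcal X$ to weakly convergent sequences in $\mathcal B$, preserving limits.*

We prepare the proof with three lemmas.

**Lemma 3.4.** *Every weak solution satisfies the estimates in* (i).

*Proof.* Apply Proposition 3.1 with the source $f-y\partial_xy$. For a.e. $t$ we have $y(t)\in H^1_0$, and so
$$\langle y\partial_xy,y\rangle=0,\qquad\langle y\partial_xy,xy\rangle=-\frac13\int_\Omega y^3\,\mathrm dx .$$
Thus (3.3) holds unchanged, and so does (3.6), with $N=\|y\|_{\mathcal B}$. The right-hand side of (3.4) gains the term $\frac23\int_Qy^3$. By (3.1), (3.6) and Hölder's inequality,
$$\int_Q|y|^3\le\int_0^T\|y\|^{5/2}\|\partial_xy\|^{1/2}\,\mathrm dt\le(2RN)^{5/4}\,T^{3/4}N^{1/2}.$$
Therefore
$$N^2\le cRN+c\,T^{3/4}R^{5/4}N^{7/4}.$$
One of the two terms on the right is at least $N^2/2$. Hence $N\le cR$ or $N\le cT^3R^5$, which is (3.8).

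Estimate (3.9) follows from (3.5) and (3.2). If $\gamma>0$, insert $2\langle f,y\rangle\le\gamma^{-1}\|f\|_{H^{-1}}^2+\gamma\|\partial_xy\|^2$ in (3.3), as in [3]. This gives
$$\|y(t)\|^2+\gamma\int_0^t\|\partial_xy\|^2\,\mathrm ds\le\|y_0\|^2+\gamma^{-1}\|f\|^2_{L^2(I,H^{-1})},$$
and (3.10) follows. ∎

For $a\in\mathcal B$, define a bounded operator on $\mathcal B$ by $K_aw=\mathcal L(\partial_x(aw),0)$.

**Lemma 3.5.** *For every $a\in\mathcal B$, the operator $\mathrm{Id}+K_a$ is invertible. Its inverse is bounded uniformly for $a$ in bounded sets.*

*Proof.* Replace the source $\partial_x(aw)$ by zero after time $t$. This does not change $K_aw$ on $[0,t]$, so Proposition 3.1 gives
$$\|K_aw\|^2_{\mathcal B_t}\le\int_0^tm'(s)\|w(s)\|^2\,\mathrm ds,\qquad\text{where } m(t)=c\int_0^t\|a\|^2_\infty\,\mathrm ds .$$
Since $\|w(s)\|\le\|w\|_{\mathcal B_s}$, induction yields
$$\|K_a^nw\|^2_{\mathcal B_t}\le\frac{m(t)^n}{n!}\|w\|^2_{\mathcal B}.$$
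By (3.1), $m(T)\le c\|a\|^2_{\mathcal B}$. Hence $\sum_{n\ge0}(-K_a)^n$ converges absolutely, with a bound depending only on a bound for $\|a\|_{\mathcal B}$. ∎

Definition 3.2 can be written as
$$\Phi(y)=\mathcal L(f,y_0),\qquad\text{where }\Phi(y)=y+\tfrac12K_yy.\tag{3.11}$$
The map $(a,w)\mapsto K_aw$ is bounded, bilinear and symmetric. So $\Phi:\mathcal B\to\mathcal B$ is $C^\infty$, with $\Phi'(a)=\mathrm{Id}+K_a$, and
$$\Phi(y)-\Phi(z)=(\mathrm{Id}+K_{(y+z)/2})(y-z).\tag{3.12}$$
By Lemma 3.5, $\Phi$ is injective. Weak solutions are therefore unique.

**Lemma 3.6.** *Let $(f_n,y_{0,n})\rightharpoonup(f,y_0)$ in $\mathcal X$, and suppose that each $(f_n,y_{0,n})$ has a weak solution $y_n$. Then $(f,y_0)$ has a weak solution $y$, and $y_n\rightharpoonup y$ in $\mathcal B$.*

*Proof.* By Lemma 3.4, the sequence $y_n$ is bounded in $\mathcal B$. By (3.2), along a subsequence, $y_n\partial_xy_n\rightharpoonup g$ in the Hilbert space $L^2(I,H^{-1})$. Since $\mathcal L$ is bounded and linear,
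$$y_n\rightharpoonup y:=\mathcal L(f-g,y_0)\quad\text{in }\mathcal B .$$

It remains to identify $g$. Let $e_k(x)=\sqrt{2/L}\,\sin(k\pi x/L)$. For every $\ell\ge1$, Parseval's identity gives
$$\|y_n-y\|^2_{L^2(Q)}\le\sum_{k=1}^\ell\int_0^T(y_n(t)-y(t),e_k)^2\,\mathrm dt+\Big(\frac L{\pi\ell}\Big)^2\|y_n-y\|^2_{L^2(I,H^1_0)} .$$
For each $t$ and $k$, the map $v\mapsto(v(t),e_k)$ is a bounded functional on $\mathcal B$. So the integrands tend to zero pointwise, and they are uniformly bounded. Letting $n\to\infty$ and then $\ell\to\infty$, we find $y_n\to y$ in $L^2(Q)$.

Hence $y_n^2\to y^2$ in $L^1(Q)$, and $g=\frac12\partial_x(y^2)$. Thus $y$ is a weak solution. The argument applies to every subsequence, so by uniqueness the whole sequence converges weakly. ∎

*Proof of Theorem 3.3.* The map $\Phi$ is smooth and injective, and its derivative is invertible everywhere. By the inverse function theorem in Banach spaces [12], it is a $C^\infty$ diffeomorphism onto an open subset of $\mathcal B$. By (3.11), the data that admit a weak solution form the set
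$$G=\{d\in\mathcal X:\mathcal Ld\in\Phi(\mathcal B)\}.$$
This set is open and contains $0$. It is closed by Lemma 3.6. Since $\mathcal X$ is connected, $G=\mathcal X$.

Thus $S=\Phi^{-1}\circ\mathcal L$ is defined and smooth on $\mathcal X$. Its derivative is $(\mathrm{Id}+K_y)^{-1}\mathcal L$, the solution operator of the tangent equation. Assertions (i) and (iii) are Lemmas 3.4 and 3.6. The Lipschitz property follows from (3.12), (3.8) and Lemma 3.5. ∎

**Remark 3.7.** The operator $\mathcal L$ commutes with restriction to a shorter interval $(0,\theta)$, because Duhamel's formula does. By uniqueness on $(0,\theta)$, every time-local solution is a restriction of $S(f,y_0)$. So (3.9) and (3.10) give [3, Theorem 3.9], with the constant in its estimate (3.17) equal to $1$. When $T^{1/4}R$ is bounded, (3.8) and (3.9) are linear in $R$. This gives [3, Proposition 3.7].

## 4. Existence of an optimum

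Fix $y_0$. Let $F(u)$ be the sum of the two tracking terms in (1.1), evaluated at $y=S(u,y_0)$, and put $j(u)=F(u)+\alpha\|u\|_{\mathcal M}$.

**Theorem 4.1.** *For all $\gamma\ge0$, $\alpha>0$ and $\hat c\in(0,\infty]$, problem* (1.1) *has a solution.*

*Proof.* A minimizing sequence $u_n$ is bounded in $\mathcal M$, because $j(u)\ge\alpha\|u\|_{\mathcal M}$. As $\mathcal C$ is separable, a subsequence converges weak-$*$ to some $\bar u$, and $\|\bar u\|_{\mathcal M}\le\liminf\|u_n\|_{\mathcal M}$. In particular $\bar u\in U_{ad}$.

By (2.1) and Theorem 3.3(iii), $S(u_n,y_0)\rightharpoonup S(\bar u,y_0)$ in $\mathcal B$. The tracking terms are convex and continuous functions of $y\in\mathcal B$, hence weakly lower semicontinuous. So $j(\bar u)\le\liminf j(u_n)$. ∎

**Remark 4.2.** The proof is unchanged if $\frac\eta4\|y\|^4_{L^4(Q)}$, with $\eta\ge0$, is added to the cost, since (3.2) gives $\mathcal B\hookrightarrow L^4(Q)$. In [3, Section 5] the states are sought in $L^4(Q)\cap H^1(I,\mathcal V^*)$, subject to (3.7) with source $u-\frac12\partial_x(y^2)$. This source lies in $L^2(I,H^{-1})$, so (3.7) forces $y=\mathcal L(u-y\partial_xy,y_0)\in\mathcal B$. The feasible pairs are therefore the same as ours. This proves [3, Proposition 5.4] and allows $\eta=0$.

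## 5. First order optimality conditions

For $y\in\mathcal B$, the adjoint equation is
$$\begin{cases}-\partial_tp-\partial_xp-\partial_{xxx}p-\gamma\partial_{xx}p-y\partial_xp=\phi&\text{in }Q,\\ p(\cdot,0)=p(\cdot,L)=\partial_xp(\cdot,0)=0&\text{in }I,\\ p(T,\cdot)=p_T&\text{in }\Omega.\end{cases}\tag{5.1}$$
A solution is a function $p\in\mathcal B$ with $p=\mathcal L^\sharp(\phi+y\partial_xp,p_T)$. Note that (3.1) gives $y\partial_xp\in L^1(I,L^2)$ as soon as $p\in L^2(I,H^1_0)$.

We solve (5.1) by transposition. For $h\in L^2(I,H^{-1})$, let $w_h=(\mathrm{Id}+K_y)^{-1}\mathcal L(h,0)$ be the solution of the tangent equation.

**Proposition 5.1.** *Let $y\in\mathcal B$ and $(\phi,p_T)\in L^1(I,L^2)\times L^2$. Then* (5.1) *has exactly one solution $p\in\mathcal B$, and*
$$\int_0^T(w_h,\phi)\,\mathrm dt+(w_h(T),p_T)=\int_0^T\langle h,p\rangle\,\mathrm dt\qquad\text{for all }h\in L^2(I,H^{-1}).\tag{5.2}$$

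*Proof.* The left-hand side of (5.2) is a bounded linear functional $\Lambda(h)$. So exactly one $p\in L^2(I,H^1_0)$ satisfies (5.2). It suffices to show that a function $p\in L^2(I,H^1_0)$ satisfies (5.2) if and only if it equals
$$q:=\mathcal L^\sharp(\phi+y\partial_xp,p_T)\in\mathcal B .$$

Given $h$, put $f=h-\partial_x(yw_h)$, so that $w_h=\mathcal L(f,0)$. By (3.7),
$$\int_0^T\langle f,q\rangle\,\mathrm dt=\Lambda(h)+\int_0^T(yw_h,\partial_xp)\,\mathrm dt=\Lambda(h)+\int_0^T\langle f-h,p\rangle\,\mathrm dt .$$
In other words,
$$\int_0^T\langle f,q-p\rangle\,\mathrm dt=\Lambda(h)-\int_0^T\langle h,p\rangle\,\mathrm dt .$$
Every $f\in L^2(I,H^{-1})$ arises in this way, namely from $h=f+\partial_x(y\,\mathcal L(f,0))$. The equivalence follows. ∎

**Theorem 5.2.** *Let $\gamma\ge0$, $\alpha>0$ and $\hat c\in(0,\infty]$. Let $\bar u$ solve* (1.1), *with state $\bar y$. Let $\bar p$ solve* (5.1) *with $y=\bar y$, where $\phi=\bar y-z_1$ and $p_T=\bar y(T)-z_2$ on $\Omega_o$, both extended by zero. Then*
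$$\langle\bar u,\bar p\rangle_{\mathcal M,\mathcal C}+\alpha\|\bar u\|_{\mathcal M}\le\langle u,\bar p\rangle_{\mathcal M,\mathcal C}+\alpha\|u\|_{\mathcal M}\qquad\text{for all }u\in U_{ad}.\tag{5.3}$$
*The number $\bar\lambda=(\|\bar p\|_{\mathcal C}-\alpha)^+$ vanishes if $\|\bar u\|_{\mathcal M}<\hat c$. Moreover,*
$$\operatorname{supp}|\bar u|\subseteq\{x\in\Omega_c:\|\bar p(\cdot,x)\|_{L^2(I)}=\alpha+\bar\lambda\},\tag{5.4}$$
$$\bar u'(x)=-\frac{\bar p(\cdot,x)}{\alpha+\bar\lambda}\qquad\text{for }|\bar u|\text{-a.e. }x.\tag{5.5}$$

Inequality (5.3) is [3, (6.7)], with the factor $\alpha$ that is omitted there.

*Proof.* By Theorem 3.3(ii), (2.1) and (5.2), $F$ is differentiable and $F'(\bar u)h=\langle h,\bar p\rangle_{\mathcal M,\mathcal C}$. Let $u\in U_{ad}$ and $0<\varepsilon\le1$. Optimality of $\bar u$ and convexity of the norm give
$$0\le\frac{F(\bar u+\varepsilon(u-\bar u))-F(\bar u)}\varepsilon+\alpha\big(\|u\|_{\mathcal M}-\|\bar u\|_{\mathcal M}\big).$$
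Letting $\varepsilon\to0$ proves (5.3).

Now take any finite $r$ with $\|\bar u\|_{\mathcal M}\le r\le\hat c$. Since $\mathcal M=\mathcal C^*$, the infimum of the right-hand side of (5.3) over $\|u\|_{\mathcal M}\le r$ is
$$\min_{0\le s\le r}s\,(\alpha-\|\bar p\|_{\mathcal C})=-\bar\lambda r .$$
Consequently
$$\int_{\Omega_c}\big[(\bar u',\bar p)_{L^2(I)}+\alpha+\bar\lambda\big]\,\mathrm d|\bar u|+\bar\lambda\big(r-\|\bar u\|_{\mathcal M}\big)\le0 .$$
The integrand is nonnegative, because $\|\bar u'\|_{L^2(I)}=1$ and $\|\bar p\|_{\mathcal C}\le\alpha+\bar\lambda$. The second term is nonnegative too, so both terms vanish.

If $\|\bar u\|_{\mathcal M}<\hat c$, we may choose $r>\|\bar u\|_{\mathcal M}$, and so $\bar\lambda=0$. The integrand vanishes $|\bar u|$-a.e., and the equality case of the Cauchy-Schwarz inequality gives (5.5). The set in (5.4) therefore has full $|\bar u|$-measure. It is closed in $\Omega_c$, so it contains the support. ∎

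## Appendix A. The linear operator

Here primes denote $x$-derivatives. Let $w\in\mathcal D(A)$ and $\rho(x)=a+bx$, with constants $a$ and $b$. Integration by parts gives
$$\int_\Omega\rho ww'''=\frac a2w'(0)^2+\frac{3b}2\|w'\|^2,\qquad\int_\Omega\rho ww'=-\frac b2\|w\|^2,\qquad\int_\Omega\rho ww''=-\int_\Omega\rho\,(w')^2 .$$
Hence
$$-2(Aw,\rho w)=a\,w'(0)^2+3b\|w'\|^2-b\|w\|^2+2\gamma\int_\Omega\rho\,(w')^2.\tag{A.1}$$
For $v\in\mathcal V$, using $w'(L)=v'(0)=0$, we also obtain
$$(Aw,v)=-(w',\,v''+\gamma v'+v).\tag{A.2}$$

By (A.1) with $\rho=1$, the operator $A$ is dissipative, so $\mathrm{Id}-A$ is injective. Given $g\in L^2$, the solutions in $H^3$ of the ordinary differential equation $w+w'''+w'-\gamma w''=g$ form a three-dimensional affine space. On this space the affine map $w\mapsto(w(0),w(L),w'(L))\in\mathbb R^3$ is injective, hence onto. Thus $\mathrm{Id}-A$ is an isomorphism from $\mathcal D(A)$, with the $H^3$ norm, onto $L^2$.

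The Lumer-Phillips theorem states that a densely defined dissipative operator with $\mathrm{Id}-A$ surjective generates a strongly continuous contraction semigroup [4, Chapter 3]. This gives $W$.

The semigroup $PW(t)P$ has the generator $PAP=\partial_{xxx}+\partial_x+\gamma\partial_{xx}$, with domain $H^3\cap\mathcal V$. For $v$ in this domain, one more integration by parts in (A.2) gives $(Aw,v)=(w,PAPv)$. So $s\mapsto(W(s)w,PW(t-s)Pv)$ is constant on $[0,t]$. By density, $W^*(t)=PW(t)P$.
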